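# From Fixed Active Sets to Active-Set Changes: Failure and Repair of Contraction in the Advanced Step Real-Time Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for the Advanced Step Real-Time Iteration (AS-RTI) under active-set changes assume that the optimizer contracts in one norm, and on one radius, for all parameters. The usual test for a Newton-type method is weaker: the largest spectral radius $\rho$ over the fixed optimal active sets should be below one. We determine how far this test goes, for programs with affine inequalities whose solutions are strongly regular local minimizers on a compact parameter set. With inexact constraint Jacobians it is insufficient. There are problems with arbitrarily small $\rho$ on which the AS-RTI loses the solution after a single active-set change, for every sampling time and every number of inner iterations. If at most one constraint is weakly active at a time and the error in the KKT matrix has rank at most $r$, then $\rho\le1.15/(r+5)$ suffices, whereas $\rho=1.21/r$ does not for large $r$. Our main result is a working-set rule that needs no tuning parameter and no QP solver. With this rule, every continuously differentiable method with $\rho<1$ tracks the solution at any rate in $(\rho,1)$, through any number of simultaneous active-set changes, provided the initial error and the parameter steps are small.

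*Keywords:* nonlinear model predictive control, real-time iterations, inexact Newton methods, active-set methods

## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes each input from an optimal control problem that depends on the current state $x$. After discretization, this problem is a parametric Nonlinear Program (NLP)

$$
P(x):\quad \min_w\ f(w)\quad\text{s.t.}\quad g(w)+\hat Mx=0,\quad y(w):=Hw+h\ge0, \tag{1}
$$

where $f$ and $g$ are twice continuously differentiable. Slack variables bring nonlinear inequalities into this form.

Real-time methods follow the solution of (1) with a few iterations per sample. The Real-Time Iteration (Diehl, 2001) uses one step of Sequential Quadratic Programming (SQP). The Multi-Level Iteration (Bock et al., 2007) makes steps cheaper through inexact derivatives. The AS-RTI (Nurkanović et al., 2019) adds inner iterations at a predicted state, following an idea of Zavala and Biegler (2009).

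There are two ways of analyzing such methods. The first fixes the active set. The iteration is then smooth, and its local rate is a spectral radius. Inexact Jacobians are usually justified in this setting (Diehl et al., 2010; Quirynen et al., 2018; Hespanhol and Quirynen, 2019), but the guarantee ends where the active set changes.

The second admits active-set changes, but requires contraction in a common norm, uniformly in $x$ (Tran-Dinh et al., 2012; Zanelli et al., 2019). Nurkanović et al. (2020) obtain their contraction estimate for the AS-RTI from this hypothesis. It also underlies the closed-loop results of Liao-McPherson et al. (2020) and Zanelli et al. (2021). Frey et al. (2024) refine the AS-RTI bounds on a fixed active set, and refer to the same framework for inequalities.

This leaves open whether contraction under active-set changes follows from contraction on each active set and, if it does not, whether it can be made to follow.

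### 1.1 Contributions and Outline

We answer both questions under the regularity assumptions of Section 2.

1. Newton-type SQP tracks the solution if a family of piecewise affine iterations is *globally* asymptotically stable. If the active-set changes are transversal, this condition is also necessary (Theorem 5).
2. With inexact Jacobians, local convergence at every parameter does not imply tracking. Neither faster sampling nor more inner iterations removes the failure (Theorem 7).
3. When at most one constraint is weakly active at a time, the largest safe spectral radius is of order $1/r$, where $r$ is the rank of the derivative error. We locate the asymptotic constant between $1.15$ and $1.21$ (Theorem 8).
4. A tuning-free rule for changing the working set makes $\rho<1$ sufficient, with no loss of rate, for every continuously differentiable method. If the active-set changes are transversal, $\rho<1$ is also necessary (Theorem 10).

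The negative results concern Jacobians that remain inexact, such as frozen or structured approximations. With exact Jacobians the failure does not occur (Remark 6).

Several ideas come from other areas. Two stable linear maps can be joined into an unstable one (Hassouneh et al., 2004), and related examples refute the discrete-time Kalman conjecture (Heath et al., 2015; Seiler and Carrasco, 2021). Simpson (2016) characterizes exponential stability of a single fixed point on a switching surface. Theorem 7 shows that this stability is not enough for tracking. Theorem 8 uses a classical multiplier (Willems and Brockett, 1968). Our working-set rule combines the pivoting argument of Murty (1974), which assumes exact solves, with a residual test akin to proportioning in bound-constrained quadratic programming (Dostál, 1997).

Section 2 describes the schemes, and Section 3 defines the contraction estimate. Section 4 contains the main results. Section 5 works through a small example.

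## 2. THE AS-RTI WITH NEWTON-TYPE ITERATIONS

### 2.1 Inexact Sequential Quadratic Programming

Norms are Euclidean unless marked otherwise. Let $z=(w,\lambda)$ and $F(z)=(\nabla f(w)+\nabla g(w)\lambda,\ g(w))$. Pad $\hat M$ with zero rows to obtain $M$, and pad $H$ with zero columns. The Karush–Kuhn–Tucker (KKT) conditions of (1) are

$$
F(z)+Mx=H^\top\mu,\qquad 0\le\mu\perp y(z)\ge0. \tag{2}
$$

**Assumption 1.** The parameter set $X$ is compact. There is a continuous solution $(\bar z(x),\bar\mu(x))$ of (2) on $X$. At every $x\in X$ it satisfies the Linear Independence Constraint Qualification (LICQ) and the Strong Second-Order Sufficient Condition (SSOSC).

We use the following result of Robinson (1980). A KKT point with LICQ and SSOSC is *strongly regular*. Under small changes of the parameter, and small additive perturbations of the gradient and the constraints, there is a locally unique KKT point, which is Lipschitz in these perturbations. The constants can be kept under small changes of the derivatives. In particular, $(\bar z,\bar\mu)$ is Lipschitz on $X$.

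Define the *margins* $b(x)=y(\bar z(x))-\bar\mu(x)$. The strongly active and weakly active constraints are, respectively,

$$
\mathcal A_+(x)=\{i:b_i(x)<0\},\qquad J(x)=\{i:b_i(x)=0\}.
$$

A working set $I$ is *optimal at $x$* if $\mathcal A_+(x)\subseteq I\subseteq\mathcal A_+(x)\cup J(x)$.

We call $x$ *transversal* if $(b_i)_{i\in J(x)}$ maps every neighborhood of $x$ in $X$ onto a neighborhood of zero. This is automatic if $J(x)$ is empty. Transversality is used only for necessity statements.

A Newton-type SQP step from $z$ with parameter $p$ solves

$$
\hat K(z)(z^+-z)+F(z)+Mp=H^\top\mu^+,\qquad 0\le\mu^+\perp y(z^+)\ge0, \tag{3}
$$

where

$$
\hat K=\begin{bmatrix}A&\hat G^\top\\ \hat G&0\end{bmatrix}\approx K:=F'
$$

and $A$ is symmetric. These are the KKT conditions of the Quadratic Program (QP) used in adjoint-based SQP, or level C of the Multi-Level Iteration. Ordinary SQP has $\hat G=\nabla g^\top$.

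**Assumption 2.** The map $\hat K$ is continuously differentiable. At every $\bar z(x)$, the matrix $A$ is positive definite on $\ker\hat G$, and the rows of $\hat G$ together with the gradients of the active inequalities are linearly independent.

On a fixed working set $I$, complementarity in (3) is replaced by $y_i(z^+)=0$ for $i\in I$ and $\mu_i^+=0$ for $i\notin I$. If $I$ is optimal at $x$, let $E_I(x)$ be the derivative of the resulting map $z\mapsto z^+$ at $\bar z(x)$, with $p=x$. Writing $\operatorname{spr}$ for the spectral radius, put

$$
\rho=\max\{\operatorname{spr}E_I(x):\ x\in X,\ I\text{ optimal at }x\}. \tag{4}
$$

### 2.2 Inner and Outer Iterations

Given $z^{k-1}$, the AS-RTI predicts a state $\tilde x^k$ and performs $j\ge0$ inner iterations with $p=\tilde x^k$. When $x^k$ arrives, one outer iteration with $p=x^k$ yields $z^k$. Since $p$ enters (3) linearly, all model evaluations can precede the measurement.

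The AS-RTI is therefore a single iteration driven by the parameter sequence

$$
x^0;\quad\underbrace{\tilde x^1,\dots,\tilde x^1}_{j},\,x^1;\quad\underbrace{\tilde x^2,\dots,\tilde x^2}_{j},\,x^2;\ \dots \tag{5}
$$

For $j=0$ we set $\tilde x^k=x^{k-1}$.

## 3. CONTRACTION ESTIMATES FOR ABSTRACT SCHEMES

Consider a scheme whose iteration $t$ maps an internal state $\sigma_{t-1}$ and a parameter $p_t\in X$ to $\sigma_t$. Its error is measured by a function $d(\sigma,x)\ge0$ that is Lipschitz in $x$, uniformly in $\sigma$. For (3), we take $\sigma=z$ and $d=\|z-\bar z(x)\|$.

**Definition 3.** (Tracking) The scheme *tracks at rate* $\kappa\in(0,1)$ if there are $\Gamma,\delta>0$ with the following property. Whenever $d(\sigma_0,p_0)\le\delta$ and $\|p_t-p_{t-1}\|\le\delta$ for all $t$, all iterations are defined and

$$
d(\sigma_t,p_t)\le\Gamma\kappa^td(\sigma_0,p_0)+\Gamma\sum_{s=1}^t\kappa^{t-s}\|p_s-p_{s-1}\|. \tag{6}
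$$

It *tracks* if it does so at some rate.

Applied to (5), this bounds the error $d^k$ of the $k$-th AS-RTI output by

$$
d^k\le\Gamma\kappa^{(j+1)k}d^0+\Gamma\sum_{i=1}^k\kappa^{(j+1)(k-i)}\Big(\kappa^j\|\tilde x^i-x^{i-1}\|+\|x^i-\tilde x^i\|\Big). \tag{7}
$$

This has the structure of the estimate of Nurkanović et al. (2020, Theorem 9). Inner iterations suppress the effect of the predictable motion, and the prediction error remains. The factor $\Gamma$ allows for transients.

**Lemma 4.** Suppose there are $L,\Gamma\ge1$, $\delta,\eta>0$ and $\kappa\in(0,1)$ such that the following hold for all $x\in X$.

(a) If $d(\sigma,x)+\|p-x\|\le\delta$, the iteration is defined and $d(\sigma^+,x)\le L\big(d(\sigma,x)+\|p-x\|\big)$.

(b) Call a run $\sigma_0,\dots,\sigma_t$ *quiet* if its errors $d_s=d(\sigma_s,x)$ satisfy $d_s\le\delta$ and $\|p_{s+1}-x\|\le\eta d_s$ for all $s<t$. Every quiet run has $d_t\le\Gamma\kappa^td_0$.

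Then the scheme tracks at every rate $\kappa'\in(\kappa,1)$.

*Proof:* Choose $n\ge1$ with $\Gamma\kappa^n\le(\kappa')^n$. Take $x=p_0$ and put $\Delta_t=\sum_{s\le t}\|p_s-p_{s-1}\|$. If $d_0+\Delta_n$ is small, then by (a) the first $n$ iterations are defined and their errors are at most $\delta$.

Let $t\le n$. If the run up to $t$ is quiet, (b) applies. Otherwise let $s<t$ be the last index with $\|p_{s+1}-x\|>\eta d_s$. Then $d_{s+1}\le L(1+1/\eta)\Delta_t$, and the run is quiet from $s+1$ to $t$. Since $d$ is Lipschitz in $x$, both cases give

$$
d(\sigma_t,p_t)\le\Gamma\kappa^td_0+\Gamma'\Delta_t,\qquad t\le n,
$$

with a constant $\Gamma'$.

Apply this to consecutive blocks of $n$ iterations. The errors at the block boundaries obey a recursion with factor $(\kappa')^n<1$. They therefore stay small if the initial error and the parameter steps are small. Summing the recursion gives (6) with rate $\kappa'$. □

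## 4. CONTRACTION PROPERTIES

### 4.1 An Exact Criterion

Fix $x\in X$ and evaluate $K$ and $\hat K$ at $\bar z(x)$. For a vector $b$, write $b^\pm=\max(\pm b,0)$. The *tangent iteration* $e^+=\Psi_b(e)$ is defined by

$$
\hat K(e^+-e)+Ke=H^\top\nu,\qquad 0\le\nu_i+b_i^-\ \perp\ H_ie^++b_i^+\ge0. \tag{8}
$$

Infinite entries are allowed: $b_i=+\infty$ means $\nu_i=0$, and $b_i=-\infty$ means $H_ie^+=0$. We always assign $+\infty$ to the inactive constraints and $-\infty$ to the strongly active ones, so only the entries in $J(x)$ vary.

By Assumption 2, (8) is the KKT system of a strictly convex QP with independent constraints. Its solution is unique, and is globally Lipschitz in $e$ and in the finite entries of $b$. Also $\Psi_b(0)=0$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that, for every $x\in X$ and every $b\in\mathbb R^{J(x)}$, the origin is globally asymptotically stable for $\Psi_b$. Then (3) tracks. If every $x\in X$ is transversal, the converse holds.

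*Proof:* The point $\bar z(x)$ solves (3) after a perturbation of its constant terms of size $O(\|z-\bar z(x)\|+\|p-x\|)$. Strong regularity of the QP and compactness of $X$ thus give Lemma 4(a).

*Rescaling.* Let $x_n\to x$ and $\tau_n\downarrow0$, with $b(x_n)/\tau_n\to b$ in the extended reals. Suppose that $(z_n-\bar z(x_n))/\tau_n\to e$ and $(p_n-x_n)/\tau_n\to0$. We claim that

$$
(z_n^+-\bar z(x_n))/\tau_n\to\Psi_b(e). \tag{9}
$$

Subtract (2) at $x_n$ from (3) and divide by $\tau_n$. The left side of (9) is bounded by (a), and $(\mu_n^+-\bar\mu(x_n))/\tau_n$ is then bounded by LICQ. Every limit point solves (8), whose solution is unique. This proves (9).

*Infinite margins.* Under the hypothesis, all orbits of $\Psi_b$ tend to zero even if $b$ has infinite entries in $J(x)$. To see this, let $b^0$ be $b$ with its finite entries set to zero. The map $\Psi_{b^0}$ is positively homogeneous. Near the origin it equals the map obtained by replacing its infinite entries in $J(x)$ by $\pm1$. It is therefore asymptotically stable, and homogeneity gives an $\ell$ with $\|\Psi_{b^0}^\ell(e)\|\le\|e\|/2$ for all $e$.

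Both $\Psi_b$ and $\Psi_{b^0}$ are Lipschitz, and their difference is bounded. Hence $\|\Psi_b^\ell(e)\|\le\|e\|/2+\text{const}$, and every orbit of $\Psi_b$ is bounded, together with its multipliers. Such an orbit is unchanged if the infinite entries in $J(x)$ are replaced by large finite ones. So it tends to zero.

*Sufficiency.* We claim that, for some $n$, every quiet run of length $n$ with $\delta=\eta=1/n$ contains an index $s$ with $d_s\le d_0/2$. Otherwise choose a counterexample for each $n$, with reference parameter $x_n$, and put $\tau_n=d_0>0$. Along a subsequence, (9) produces an orbit of some $\Psi_b$ whose norm never falls below $1/2$. This is impossible.

Thus the error of a quiet run is halved within every $n$ iterations, and by (a) it grows by a bounded factor in between. This gives Lemma 4(b).

*Necessity.* Given $b\in\mathbb R^{J(x)}$, transversality provides $x_n\to x$ and $\tau_n\downarrow0$ with $b_i(x_n)=\tau_nb_i$ on $J(x)$. Apply (6) with the constant parameter $x_n$ and the initial point $\bar z(x_n)+\tau_ne$. By (9), $\|\Psi_b^t(e)\|\le\Gamma\kappa^t\|e\|$ for all $e$ and $t$. □

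**Remark 6.** Suppose that $\hat G=\nabla g^\top$. After one step, the primal part of $e$ lies in the common kernel of $\hat G$ and the strongly active rows of $H$. On this subspace, (8) is the linear iteration for $I=\mathcal A_+(x)$ followed by a proximal map that fixes zero. In the inner product given by $A$, the first map is self-adjoint and the second is nonexpansive. So $\rho<1$ suffices, by the usual proximal-gradient argument.

### 4.2 Loss of Tracking

We use the following family of problems, in which $s_0=u$ is a control:

$$
\min_{q,s}\ \tfrac Q2s_N^2-qs_0\quad\text{s.t.}\quad q-x=0,\quad s_i-s_{i-1}=0\ \ (1\le i\le N),\quad s_0\ge0. \tag{10}
$$

The Hessian and the row for $q$ are kept exact. In $\hat G$, the row $s_i-s_{i-1}$ is replaced by $\alpha s_i-\beta s_{i-1}$, where

$$
\alpha=\frac1{1-\rho_0},\qquad\beta=\frac1{1+\rho_1},\qquad Q=(\alpha/\beta)^{2N},\qquad \rho_0,\rho_1\in[0,1).
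$$

The objective is strictly convex on the feasible set, and $\bar u(x)=\max(x,0)/Q$. Assumptions 1 and 2 hold on any interval $X=[-\bar x,\bar x]$ with $\bar x>0$. The only active-set change is at $x=0$, and it is transversal. The rank of $K-\hat K$ is at most $2N$.

Let $\zeta$ denote the delay by one iteration, and put $\alpha(\zeta)=\alpha(1-\rho_0\zeta)$ and $\beta(\zeta)=\beta(1+\rho_1\zeta)$. In (3), $q$ equals $p$ and its multiplier equals $u$. The remaining equations are

$$
\begin{aligned}
\alpha(\zeta)s_i&=\beta(\zeta)s_{i-1},&\qquad \alpha(\zeta)\lambda_N&=-Qs_N,\\
\alpha(\zeta)\lambda_i&=\beta(\zeta)\lambda_{i+1}\quad(i<N),&\mu&=-p-\beta(\zeta)\lambda_1.
\end{aligned}
$$

Elimination gives

$$
\mu=\Pi(\zeta)u-p,\qquad0\le\mu_t\perp u_t\ge0,\qquad\Pi(\zeta)=\Big(\frac{1+\rho_1\zeta}{1-\rho_0\zeta}\Big)^{2N}. \tag{11}
$$

With $u$ fixed, the determinant of the linear equations is a multiple of $\alpha(\zeta)^{2N}$. With $u$ free, it is a multiple of $\beta(\zeta)^{2N}$. The two spectral radii are therefore $\rho_0$ and $\rho_1$.

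**Theorem 7.** In (10), let $N\ge32$, $\rho_0=0$ and $\rho_1=10/N$.

(i) For every fixed $x$, including $x=0$, iteration (3) converges locally with R-linear rate at most $10/N$.

(ii) There is a $c>0$, depending only on $N$, with the following property. For every sampling time $T_s>0$ and every $j\ge0$, the AS-RTI with $x^k=kT_s$, exact predictions and $z^0=\bar z(0)$ satisfies

$$
\|z^k-\bar z(x^k)\|\ge c\,x^k-2T_s\qquad\text{for all }k.
$$

*Proof:* Here $\Pi$ is a polynomial with coefficients $\pi_\ell=\binom{2N}{\ell}(10/N)^\ell$, and (11) becomes

$$
u_t=\max\Big(0,\ p_t-\sum_{\ell\ge1}\pi_\ell u_{t-\ell}\Big). \tag{12}
$$

From an arbitrary starting point this holds after finitely many iterations. From $\bar z(0)=0$ it holds for all $t\ge1$, with $u_t=0$ for $t\le0$.

(i) For $x>0$ the bound is inactive near the solution, and the rate is $\rho_1$. For $x\le0$, (12) gives $u_t=0$ after finitely many iterations. The other variables then reach the solution in finitely many more.

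(ii) We have $\pi_1=20$ and $\pi_{\ell+1}\le20\pi_\ell/(\ell+1)$. We also need

$$
\pi_\ell\ge60(\ell+1),\qquad2\le\ell\le29. \tag{13}
$$

The ratios of consecutive terms of $\pi_\ell/(\ell+1)$ decrease, so it suffices to check the endpoints. Each $\pi_\ell$ is nondecreasing in $N$. For $N=32$, we have $\pi_2=196.875$ and $\pi_{29}>3100$, which proves (13).

The parameters are $p_t=T_s\lceil t/(j+1)\rceil$. Hence $p_t\le p_{t+\ell}\le(\ell+1)p_t$ for $t\ge1$.

Call $t$ a *release* if $u_t>0$ and the preceding 28 values vanish. The time $t=1$ is a release. At a release, the sum in (12) is less than $p_t$ and involves only lags $\ell\ge29$. One iteration later, the same earlier values contribute at most $\frac23p_t$. Therefore

$$
20u_t+u_{t+1}\ge p_t/3.
$$

For $2\le\ell\le29$, it follows that

$$
\pi_\ell u_t+\pi_{\ell-1}u_{t+1}\ge\frac{\pi_\ell}{20}(20u_t+u_{t+1})\ge(\ell+1)p_t\ge p_{t+\ell}.
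$$

So $u_{t+2}=\dots=u_{t+29}=0$, and the next positive value is again a release.

By induction, one of $u_t,u_{t+1},u_{t+2}$ vanishes for every $t$. At that iteration the error is at least $p_t/Q$. The iteration is globally Lipschitz, so for some $L\ge1$ depending only on $N$,

$$
p_t/Q\le L^2\big(\|z_t-\bar z(p_t)\|+2T_s\big).
$$

Take $t=(j+1)k$ and $c=1/(QL^2)$. □

In this example the error at a fixed time after the active-set change does not tend to zero with $T_s$. The problem is positively homogeneous, so a shorter sampling time only rescales the same sequence of iterates.

### 4.3 The Largest Safe Spectral Radius

**Theorem 8.** Let $r\ge1$.

(i) Let Assumptions 1 and 2 hold. Suppose that $|J(x)|\le1$ and $\operatorname{rank}(K-\hat K)\le r$ at $\bar z(x)$ for every $x\in X$. If $\rho\le1.15/(r+5)$, then (3) tracks.

(ii) For all sufficiently large $r$, there is a problem that satisfies the other hypotheses of (i), has $\rho=1.21/r$, and on which (3) does not track.

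*Proof:* (i) We verify the hypothesis of Theorem 5. The case $J(x)=\emptyset$ is immediate, so let $J(x)=\{i\}$. Let $E_0$ and $E_1$ be the iteration matrices without and with $i$ in the working set. An orbit of (8) satisfies

$$
e_t=E_0e_{t-1}+v\nu_t,\qquad y_t:=H_ie_t,
$$

where $\nu_t$ denotes the $i$-th multiplier and $v$ is a fixed vector. If $v_w$ is the primal part of $v$, then $H_iv=v_w^\top Av_w>0$ by Assumption 2. Moreover, $E_1=E_0-vH_iE_0/(H_iv)$. By the determinant lemma, the transfer function from $\nu$ to $y$ is

$$
S(\zeta)=H_i(\mathrm{Id}-\zeta E_0)^{-1}v=(H_iv)\frac{\det(\mathrm{Id}-\zeta E_1)}{\det(\mathrm{Id}-\zeta E_0)}.
$$

Its phase at $\zeta=e^{\mathrm i\omega}$ is

$$
\theta(\omega)=\sum_{k\ge1}a_k\frac{\sin k\omega}{k},\qquad a_k=\operatorname{tr}E_0^k-\operatorname{tr}E_1^k.
$$

Both matrices have rank at most $r$, so $|a_k|\le2r\rho^k$.

Suppose first that $a_1\ge0$. The bound on $\rho$ gives $\rho<0.2$ and $2r\rho/(1-\rho)\le2.3$. Since $|\sin k\omega|\le k\sin\omega$ on $[0,\pi]$,

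$$
-0.46\sin\omega\le\theta(\omega)\le2.3\sin\omega.
$$

The maximum of $2.3\sin\omega+\omega/2$ on $[0,\pi]$ is $\sqrt{5.04}+\frac12\arccos(-1/4.6)<3.1401$. Hence $0<\theta(\omega)+\omega/2<\pi$ on $(0,\pi]$.

The phase of $1-e^{\mathrm i\omega}$ is $(\omega-\pi)/2$. Thus $(1-\zeta)S(\zeta)$ has positive real part on the unit circle, except at $\zeta=1$. Since $S(1)>0$, there are $\varepsilon,\varepsilon'>0$ with

$$
\operatorname{Re}\big[(1+\varepsilon-\zeta)S(\zeta)\big]\ge\varepsilon',\qquad|\zeta|=1. \tag{14}
$$

Fix $n$, and set $(\nu_t,y_t)=(0,0)$ outside $1\le t\le n$. Complementarity gives $(\nu_t+b^-)(y_t-y_s)\le0$ for all $s,t$, and also $\nu_ty_t\le0$. Summing with $s=t-1$ and with $s=t+1$ yields

$$
\sum_t\nu_t\big((1+\varepsilon)y_t-y_{t-1}\big)\le0,\qquad\sum_ty_t\big((1+\varepsilon)\nu_t-\nu_{t-1}\big)\le0. \tag{15}
$$

Up to time $n$, the sequence $y$ equals $S\nu$ plus a free response of $\ell^2$ norm $O(\|e_0\|)$. Parseval's identity, (14) and the first inequality in (15) give

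$$
\varepsilon'\|\nu\|_{\ell^2}^2\le c\|e_0\|\,\|\nu\|_{\ell^2},
$$

with $c$ independent of $n$. Hence the whole orbit has $\ell^2$ norm $O(\|e_0\|)$, which proves global asymptotic stability.

If $a_1<0$, write $e_t=E_1e_{t-1}+vy_t/(H_iv)$ and regard $y$ as the input. The transfer function is then $1/S$, with phase $-\theta$. The same argument applies with the second inequality in (15).

(ii) Take (10) with $N=\lfloor r/2\rfloor$ and $\rho_0=\rho_1=1.21/r$. Let $u_t=\tau>0$ when $3$ divides $t$, and $u_t=0$ otherwise. The linear equations have a 3-periodic solution for this input. With $\chi=e^{2\pi\mathrm i/3}$, it satisfies

$$
(\Pi u)_t=\tau c_t,\qquad c_t=\tfrac13\Big(\Pi(1)+2\operatorname{Re}\big(\Pi(\chi)\chi^{-t}\big)\Big).
$$

As $r\to\infty$, $\Pi(\chi)\to e^{2.42\chi}$, whose phase $1.21\sqrt3$ lies in $(2\pi/3,4\pi/3)$. So $c_0\le\min(c_1,c_2)$ for large $r$.

For the constant parameter $p=\tau c_0$, we obtain $\mu_t=\tau(c_t-c_0)\ge0$ and $\mu_tu_t=0$. This is a nonconstant periodic orbit of (3). Its distance from the solution tends to zero with $\tau$, which contradicts (6). □

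**Remark 9.** Part (i) covers problems on which the iteration contracts in no common norm. In (10), let $r=2N$ and $\rho_0=\rho_1>\tan(\pi/(4r))$, which (i) permits for large $r$. Then $\Pi(\pm\zeta_0)=\pm\mathrm i$ for some imaginary $\zeta_0$ with $|\zeta_0|<1$. For $p=0$, the growing sequence $u_t=\zeta_0^{-t}+(-\zeta_0)^{-t}$ has $u_t=0$ at odd $t$ and $\mu_t=0$ at even $t$. Hence $\operatorname{spr}(E_0E_1)>1$.

### 4.4 A Working-Set Rule That Preserves the Rate

We now change how the working set is chosen. The resulting scheme is not restricted to Newton-type steps. Put $\xi=(z,\mu)$, $\bar\xi=(\bar z,\bar\mu)$ and

$$
R_I(\xi,p)=\Big(F(z)+Mp-H^\top\mu,\ \ (y_i(z))_{i\in I},\ \ (\mu_i)_{i\notin I}\Big).
$$

A *working-set method* is a family of maps $\Phi_I(\xi,p)$ with the following property. Whenever $I$ is optimal at $x\in X$, the map $\Phi_I$ is continuously differentiable near $(\bar\xi(x),x)$ and fixes the zeros of $R_I$ there. Define $\rho$ by (4), with $E_I(x)=\partial_\xi\Phi_I(\bar\xi(x),x)$. The Newton-type step on a fixed working set is one example, and for it the two definitions of $\rho$ agree.

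Number the inequalities in any fixed order, and define the residual and the sign violations by

$$
v_0=\|R_I(\xi,p)\|,\qquad v_i=\begin{cases}\max(0,-\mu_i),&i\in I,\\ \max(0,-y_i(z)),&i\notin I.\end{cases}
$$

To *toggle* $i$ means to remove it from $I$ if it is present, and to add it otherwise. To *restart* means to set $n=0$ and $\Delta=0$.

---

**Algorithm 1: One inner or outer iteration**

**State:** iterate $\xi$, working set $I$, threshold $\Lambda$, counter $n$, drift $\Delta$, previous parameter $p_-$. Initially $\Lambda=1$, $n=\Delta=0$ and $p_-=p_0$.

**Input:** parameter $p$.

1. Set $\Delta\leftarrow\Delta+\|p-p_-\|$ and $p_-\leftarrow p$. Compute $v_0,v_1,\dots$
2. If some $i\ge1$ satisfies $v_i>\Lambda(v_0+\dots+v_{i-1})$, toggle the largest such $i$, and then:
   - if $\Delta>v_i/\Lambda$, restart;
   - otherwise increase $n$ by one, and if now $n>\Lambda$, double $\Lambda$ and restart.
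3. Set $\xi\leftarrow\Phi_I(\xi,p)$.

---

For a Newton-type method, Algorithm 1 uses only the value $F(z)$ that the step needs anyway. It solves one linear system, and the working set changes by at most one index. We measure the error by

$$
d(\sigma,x)=\|\xi-\bar\xi(x)\|+\|R_I(\bar\xi(x),x)\|.
$$

The second term vanishes exactly when $I$ is optimal at $x$.

**Theorem 10.** Let Assumption 1 hold, and consider any working-set method.

(i) If $\rho<1$, Algorithm 1 tracks at every rate $\kappa\in(\rho,1)$. In particular, for small initial errors and parameter steps, the resulting AS-RTI satisfies (7) for every $j\ge0$, with constants independent of $j$.

(ii) If every $x\in X$ is transversal, Algorithm 1 tracks at no rate below $\rho$. It then tracks if and only if $\rho<1$.

*Proof:* For (i), choose $\rho<\kappa_0<\kappa_1<\kappa_2<\kappa$.

*Step 1: local estimates.* Fix a center $x^\circ\in X$, with $J(x^\circ)=\{i_1<\dots<i_m\}$. Consider $x,p\in X$ near $x^\circ$, and states with $d(\sigma,x)$ small. Then $I$ is optimal at $x^\circ$, and $v_i=0$ for all inequalities outside $J(x^\circ)$.

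For $0\le k\le m$, let $\Sigma_k(I)$ be the system $R_I(\cdot,x)=0$ with the equations for $i_1,\dots,i_k$ replaced by their complementarity conditions. This is the KKT system of an NLP that satisfies LICQ and SSOSC at $\bar\xi(x^\circ)$. It therefore has a locally unique solution $\xi^k(I)$. In particular, $\xi^0(I)$ is the zero of $R_I(\cdot,x)$, and $\xi^m(I)=\bar\xi(x)$.

We have $|\min(y_i,\mu_i)|\le v_0+v_i$. Subtracting this minimum from $y_i$ and from $\mu_i$, for $i=i_1,\dots,i_k$, gives an exact solution of a perturbed $\Sigma_k(I)$. Strong regularity thus yields

$$
\|\xi-\xi^k(I)\|\le L\big(v_0+v_{i_1}+\dots+v_{i_k}+\|p-x\|\big). \tag{16}
$$

Each $I$ that is optimal at $x^\circ$ has a norm $\|\cdot\|_I$ in which $E_I(x^\circ)$ has norm less than $\kappa_0$. After shrinking the neighborhoods,

$$
\|\Phi_I(\xi,p)-\xi^0(I)\|_I\le\kappa_0\|\xi-\xi^0(I)\|_I+L\|p-x\|. \tag{17}
$$

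Cover $X$ by finitely many smaller neighborhoods of this kind. Let $\bar L$ and $\bar m$ be the largest values of $L$ and $m$ that occur.

A toggle replaces one component of $R_I(\bar\xi(x),x)$ by $\bar\mu_i(x)$ or $y_i(\bar z(x))$. This number is nonnegative, while its counterpart at $\xi$ equals $-v_i<0$. So both it and $v_i$ are $O(d)$, and a toggle increases $d$ by at most a constant factor. Together with (17) and the case $k=0$ of (16), this proves Lemma 4(a).

*Step 2: the threshold stops growing.* Put $L'=\bar L\max(1,\|H\|)$, and let $\Lambda_*$ be a power of two greater than $\max(2L',2^{\bar m})$. Consider the iterations that follow a restart, up to the next restart. Suppose that $\Lambda=\Lambda_*$ and that the errors $d(\sigma,p)$ are small during these iterations. We claim that the counter stays below $2^{\bar m}$, so that no doubling occurs.

Let $x$ be the parameter at the restart. At every counted toggle,

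$$
\|p-x\|\le\Delta\le v_i/\Lambda_*.
$$

Since $v_i$ is small, Step 1 applies to all these toggles with this $x$ and with one center. Define $\epsilon_k(I)=1$ if the point $\xi^{k-1}(I)$, with working set $I$, has a positive violation at $i_k$. Define $\epsilon_k(I)=0$ otherwise.

Suppose that $i=i_k$ is toggled. By (16) and the test in line 2, its violation at $\xi^{k-1}(I)$ is at least

$$
v_i-L'\big(v_i/\Lambda_*+v_i/\Lambda_*\big)>0.
$$

Thus $\epsilon_k(I)=1$.

Let $I^+$ be the new working set. The point $\xi^k(I)=\xi^k(I^+)$ satisfies complementarity at $i_k$. It therefore solves $\Sigma_{k-1}(I)$ or $\Sigma_{k-1}(I^+)$, with no violation at $i_k$. Local uniqueness and $\epsilon_k(I)=1$ exclude the first case. Hence $\epsilon_k(I^+)=0$.

For $l>k$, the system $\Sigma_{l-1}$ does not depend on whether $i_k$ is in the working set, so $\epsilon_l$ is unchanged. Each counted toggle thus decreases the nonnegative integer $\sum_k2^{k-1}\epsilon_k(I)$, which is less than $2^{\bar m}$. An uncounted toggle causes a restart, so the working set does not change between counted ones. This proves the claim.

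In Steps 3 and 4 we analyze the *capped* algorithm, which restarts as prescribed but never raises $\Lambda$ above $\Lambda_*$. Constants $c$ may depend on $\Lambda_*$, but not on $\delta$ or $\eta$ once these are small.

*Step 3: quiet runs with few toggles.* Consider a quiet run for $x$. An index that fails the test in line 2 increases the partial sum $v_0+v_1+\cdots$ by a factor of at most $1+\Lambda_*$. At most $\bar m$ violations are nonzero. Put $v_*=v_i$ if $i$ is toggled, and $v_*=v_0$ if there is no toggle. Since the largest qualifying index is chosen,

$$
\sum_{l\ge0}v_l\le2(1+\Lambda_*)^{\bar m}v_*.
$$

By (16) with $k=m$ and Lipschitz continuity of $R_I$, we have $d\le c(\sum_lv_l+\eta d)$. For small $\eta$, this gives

$$
d\le c\,v_*. \tag{18}
$$

In an iteration without a toggle, $v_*=v_0\le c(\|\xi-\xi^0(I)\|+\eta d)$. Hence $d\le c\|\xi-\xi^0(I)\|$. The reverse bound $\|\xi-\xi^0(I)\|\le cd$ follows from (16) with $k=0$. For small $\eta$, (17) now shows that such an iteration reduces $\|\xi-\xi^0(I)\|_I$ by the factor $\kappa_1$.

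A stretch of $\ell$ iterations without a toggle therefore multiplies $d$ by at most $c\kappa_1^\ell$, where we use Lemma 4(a) for its last iteration. An iteration with a toggle costs a constant factor. Consequently, every part of a quiet run with at most $\Lambda_*+1$ toggles satisfies

$$
d_{s+\ell}\le c\,\kappa_1^\ell d_s. \tag{19}
$$

*Step 4: all quiet runs.* Cut the run just before each iteration that restarts. Each piece has at most $\Lambda_*+1$ toggles, so (19) applies within it.

Consider a piece from $\sigma_s$ to $\sigma_{s+\ell}$ that is neither first nor last. Suppose that the restart following it is caused by $\Delta>v_i/\Lambda$. Quietness and (19) give

$$
\Delta\le2\eta\sum_{l=s}^{s+\ell}d_l\le c\eta\,d_s.
$$

By (18), $d_{s+\ell}\le cv_i\le c\Lambda_*\Delta$. Combining this with (19), we obtain

$$
d_{s+\ell}\le c\min(\kappa_1^\ell,\eta)\,d_s\le\kappa_2^\ell d_s.
$$

The last inequality holds for all large $\ell$ because $\kappa_1<\kappa_2$, and for the finitely many other $\ell$ if $\eta$ is small.

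Every other interior piece is followed by a restart with $n>\Lambda$. By Step 2 this requires $\Lambda<\Lambda_*$, so it happens at most $\log_2\Lambda_*$ times. Multiplying the bounds for all pieces gives

$$
d_t\le c^{\,2+\log_2\Lambda_*}\kappa_2^t\,d_0.
$$

This is Lemma 4(b), so the capped algorithm tracks at rate $\kappa$. If the initial error and the parameter steps are small, (6) keeps all its errors small. Step 2 then shows that the cap is never invoked. The capped algorithm therefore coincides with Algorithm 1, which proves (i).

*Proof of (ii).* Let $J(x)=\emptyset$, and hold the parameter at $x$. Near $\bar\xi(x)$, with $I=\mathcal A_+(x)$, all sign violations vanish and Algorithm 1 iterates $\Phi_I$. Linearizing (6) gives $\|E_I(x)^t\|\le\Gamma\kappa^t$, so $\operatorname{spr}E_I(x)\le\kappa$.

By transversality, every working set that is optimal at an arbitrary $x$ is the only optimal working set at some parameters arbitrarily close to $x$. Continuity of the spectral radius gives $\rho\le\kappa$. □

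**Remark 11.** The inner and outer methods may differ. For fixed $j$, part (i) then holds with $\operatorname{spr}E_I$ in (4) replaced by $\operatorname{spr}\big(E_I^{\rm out}(E_I^{\rm in})^j\big)^{1/(j+1)}$. One includes the position within the sample in the state and lets the norm in (17) depend on it. The constants may then depend on $j$.

Theorem 10 has two costs. First, iterates may violate inequalities by an amount proportional to their error. Projecting the applied input onto its bounds does not increase the input error. Second, the constant $\Gamma$ from the proof grows rapidly with the number of simultaneously weakly active constraints. At a transversal point this number is at most the dimension of $x$, whatever the horizon, because $b$ is Lipschitz.

The estimate also carries over to the closed loop. The hypotheses (20) below are of the type derived by Zanelli et al. (2021) from a Lyapunov function for ideal NMPC, and the proof follows their comparison argument.

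**Corollary 12.** Let the hypotheses of Theorem 10(i) hold, with the NLP and the method independent of $T_s$, and with exact predictions. Let $X=\{x:V(x)\le\bar V\}$, where $V\ge0$ and $\bar V>0$. Suppose there are $a,L>0$ such that, for all small $T_s$,

$$
\begin{aligned}
V(x^{k+1})&\le(1-aT_s)V(x^k)+LT_sd^k,\\
\|x^{k+1}-x^k\|&\le LT_s\big(V(x^k)+d^k\big)
\end{aligned}\tag{20}
$$

whenever $x^k\in X$ and $d^k\le1$. Then there is a $c$ such that, for small $T_s$ and $d^0$, every $x^0\in X$ and every $j\ge0$,

$$
V(x^k)+d^k\le c\,(1-aT_s/2)^k\big(V(x^0)+d^0\big).
$$

*Proof:* Put $W^0=\Gamma d^0$ and $W^{k+1}=\kappa W^k+\Gamma\|x^{k+1}-x^k\|$. As long as (7) applies, $d^k\le W^k$. Let $\vartheta=\min(a/(2L),1/\bar V)$ and $B=\max(V(x^0),W^0/\vartheta)$. For small $d^0$ we have $B\le\bar V$. For small $T_s$,

$$
\kappa\vartheta+\Gamma LT_s(1+\vartheta)\le\vartheta(1-aT_s/2).
$$

Induction with (20) gives $V(x^k)\le B(1-aT_s/2)^k$ and $W^k\le\vartheta B(1-aT_s/2)^k$. These bounds keep $x^k$ in $X$, $d^k$ at most one, and the parameter steps below $\delta$, so (7) continues to apply. □

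## 5. NUMERICAL EXAMPLE

The failure can be seen by hand in (10) with $N=2$, $\rho_0=0$ and $\rho_1=3/4$. Start at the exact solution for the parameter zero, move the parameter to any $x>0$, and hold it there. The optimal control is $\bar u=(4/7)^4x\approx0.107x$. The QP-based iteration is

$$
u_t=\max\Big(0,\ x-3u_{t-1}-\tfrac{27}8u_{t-2}-\tfrac{27}{16}u_{t-3}-\tfrac{81}{256}u_{t-4}\Big).
$$

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $u_t/x$ | 1 | 0 | 0 | 0 | 0.684 | 0 | 0 | 0 | 0.784 |

*Table 1. Iterates of (3) after a parameter step of any size $x>0$.*

The nonzero values obey $u_{t+4}=x-\frac{81}{256}u_t$ and stay above $0.68x$. Since $0.68\cdot\frac{27}{16}>1$, each is followed by three zeros. The iterates approach a cycle of period four with peak $256x/337$, although the two spectral radii are $0$ and $3/4$.

Algorithm 1 uses the same matrices. Started with the bound in the working set, it removes the bound in iteration 2. It restores the bound in iteration 6, where $\Lambda$ becomes 2, and removes it again in iteration 8. For the empty working set, elimination in $R_\emptyset$ gives

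$$
|u-\bar u|\le\sqrt{2+4/Q^2}\;v_0<2v_0
$$

whenever $v_0>0$. The bound is therefore never restored again, and the iterates converge at rate $3/4$. The transient is large, because the iteration matrix is far from normal, but it is proportional to the parameter step.

## 6. CONCLUSION

With inexact Jacobians, contraction on every fixed active set does not carry the AS-RTI through an active-set change, even at a strongly regular solution. At transversal changes, tracking is equivalent to global stability of the tangent iterations. For one change at a time, spectral radii alone guarantee it only up to a threshold of order $1/r$.

This gap can be closed by changing only how the working set is selected. Under LICQ and SSOSC, Algorithm 1 turns any continuously differentiable method that contracts on the optimal working sets into a real-time scheme that tracks locally, at any rate above that of the method. Bounds on the transient that are polynomial in the number of simultaneous changes, and the exact constant in Theorem 8, remain open.
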